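\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\gir}{\mathsf g}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\toproba}{\xrightarrow[n\to\infty]{\mathcal P}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Random matrices below the logarithmic sparsity\\
and the explosion thresholds of large Lotka-Volterra systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
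\maketitle

\begin{abstract}
We ask at which interaction strength a large symmetric Lotka-Volterra (LV)
system explodes when each of its $n$ species has fewer than $\log n$ partners.
We first compute the limits of the spectral norm and of the largest Rayleigh
quotient on the non-negative orthant, for matrices with bounded, symmetrically
distributed elements placed on a graph of large girth. The degree $K$ may
diverge at any rate. The limits form staircases with steps at
$K\asymp(\log n)^{1/m}$, $m=1,2,\ldots$, and each step is described by a
variational formula. One ingredient is a non-asymptotic inequality which
compares the orthant problem with the spectrum of a random half of the matrix.\\
We then apply these results to LV systems. For interactions
$\pm\sqrt{\alpha/K}$, the explosion threshold takes its mean-field value
$\alpha=1/2$ if and only if $K\gg\sqrt{\log n}$. It equals $\sqrt2-1$ when
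$(\log n)^{1/3}\ll K\ll(\log n)^{1/2}$, and it decreases to $1/4$ through
infinitely many further steps.
\end{abstract}

\section{Introduction}

In the Lotka-Volterra (LV) model, the abundances of $n$ species obey the
Ordinary Differential Equation (ODE)
\begin{equation}\label{lv}
\dot u(t)=u(t)\odot\bigl(r+(\Sigma-I_n)u(t)\bigr),\qquad u(0)\in(0,\infty)^n,
\end{equation}
where $\odot$ is the element-wise product, $r$ collects the growth rates, and
$\Sigma$ collects the interactions. We take $\Sigma$ symmetric, so that two
interacting species are either mutualists or competitors.

Two numbers attached to $\Sigma$ govern this ODE. If the spectral norm
satisfies $\|\Sigma\|<1$, there is a globally stable equilibrium \cite{Tak96}.
The more basic question of whether the abundances stay finite is decided by
\[
\lambda_+(\Sigma)=\max\{x^\T\Sigma x\,:\,x\in\RR_+^n,\ \|x\|=1\}.
\]
All the solutions are bounded if $\lambda_+(\Sigma)<1$, and some of them explode
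in finite time if $\lambda_+(\Sigma)>1$.

Suppose that $\Sigma$ is random and centered, with variances summing to $\alpha$
in each row. For the Gaussian Orthogonal Ensemble (GOE), we have
$\|\Sigma\|\to2\sqrt\alpha$, and $\lambda_+(\Sigma)\to\sqrt{2\alpha}$ by a
theorem of Montanari and Richard \cite{MR16}. The explosion thus occurs at
$\alpha=1/2$, in agreement with the mean-field computations of
\cite{Bun17,Gal18}. Hachem \cite{Hac24} considered networks where a species has
only about $K$ partners, and obtained the distribution of the equilibrium when
$\alpha<1/4$ and $\limsup_n\|\Sigma\|<1$. His analysis allows $K$ to diverge
arbitrarily slowly. The norm condition, however, is verified there only for
$K\gtrsim\log n$, a rate which is optimal for Gaussian interactions.

Below this rate, the obvious causes of an explosion are a single large
interaction and a small dense group of mutualists. What happens when both are
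ruled out, that is, when the interactions are bounded and the network has no
short cycle? One might expect the mean-field threshold to be restored. We show
that the threshold follows instead an infinite staircase. A ball of radius $m$
has about $K^m$ edges. Hence, once $K^m\ll\log n$, the network contains a ball
of radius $m$ in which all the interactions are mutualistic and nearly maximal.
We prove that these balls, coupled with a typical environment, are the worst
structures present. This yields the limits of $\|\Sigma\|$ and
$\lambda_+(\Sigma)$ for all the rates of divergence of $K$, including the
critical windows $K^m\asymp\log n$. In particular, for interactions
$\pm\sqrt{\alpha/K}$, the constant $1/4$ of \cite{Hac24} is the true explosion
threshold exactly when $K=(\log n)^{o(1)}$.

Let us place these results in the random matrix literature. For bounded
elements on a regular graph, there is no spectral outlier when $K\gg\log n$
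\cite{BvH16,ASTY24}. It is shown in \cite{ASTY24}, with unions of cliques, that
some graphs produce outliers as soon as $K\lesssim\log n$. For
Erd\H os--R\'enyi graphs, outliers appear at $K\asymp\log n$ and are due to
vertices of large degree \cite{TY21,ADK21}. Our first step, $m=1$, is the
analogue of that transition. In the other direction, Mohanty, O'Donnell and
Paredes \cite{MOP20} proved that random signs on a regular graph with few short
cycles create no outlier. Deep atypical trees were recently proposed by Dogon
and Maor \cite{DM26} as an explanation of the slow convergence of the spectral
edge in irregular graphs with bounded degrees. To our knowledge, the transitions
at $K\asymp(\log n)^{1/m}$ for $m\ge2$ have not been observed before, either for
$\|\Sigma\|$ or for $\lambda_+(\Sigma)$.

The Gaussian comparison and the message passing algorithm of \cite{MR16} are not
suited to such rare structures. We use instead an inequality which is valid in
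every dimension: up to a factor two, $\lambda_+(\Sigma)$ has the same upper tail
as the largest eigenvalue of a uniformly chosen principal submatrix. It also
extends the ratio $\sqrt2$ between $\|\Sigma\|$ and $\lambda_+(\Sigma)$ to
arbitrary variance profiles when $K\gg(\log n)^4$.

Section~\ref{sec-mat} contains the matrix results, and Section~\ref{sec-lv}
their consequences for LV systems. These are proven in Sections~\ref{prf-mat}
and~\ref{prf-lv} respectively.

\section{Very sparse random matrices: problem statement and results}
\label{sec-mat}

We begin with the model. Let $\{X_{ij}\}_{1\le i<j\le n}$ be independent copies
of a random variable $X$, and put $X_{ji}=X_{ij}$ and $X_{ii}=0$.

\begin{assumption}\label{ass-X}
The law of $X$ is symmetric and does not depend on $n$. Moreover, $\EE X^2=1$,
and $b=\operatorname{ess\,sup}|X|$ is finite.
\end{assumption}

Let $G=G^{(n)}$ be a deterministic simple graph on $[n]$, and let
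$K=K_n\to\infty$ be integers.

\begin{assumption}\label{ass-G}
The degrees of $G$ lie between $(1-o(1))K$ and $K$. Its girth $\gir=\gir_n$
satisfies
\[
\gir\to\infty\qquad\text{and}\qquad\frac{\gir\log K}{\log\log n}\to\infty .
\]
\end{assumption}

When $K\ge(\log n)^c$ for some $c>0$, the only requirement on the girth is
$\gir\to\infty$. Our matrix is
\[
W=\bigl[K^{-1/2}X_{ij}\mathbf 1_{\{i,j\}\in E(G)}\bigr]_{i,j=1}^n .
\]
The next assumption only names the regime. Every sequence $(K_n)$ satisfies it
along a subsequence.

\begin{assumption}\label{ass-K}
One of the following holds.
\begin{itemize}
\item There are an integer $m\ge1$ and $\tau\in[0,\infty)$ such that
$K^{m-1}=o(\log n)$ and $K^{-m}\log n\to\tau$.
\item $K^j=o(\log n)$ for every $j$. In this case we write $m=\infty$.
\end{itemize}
\end{assumption}

Our first result reduces $\lambda_+$ to an ordinary eigenvalue. For a symmetric
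matrix $M$ and $S\subset[n]$, let $M_S$ be the principal submatrix indexed by
$S$, with $\lmax(M_\emptyset)=-\infty$. For $s\in\{\pm1\}^n$, let
$D_s=\diag(s)$.

\begin{theorem}\label{th-half}
Let $M$ be a real symmetric $n\times n$ matrix and let $t\in\RR$. The integers
\[
N_{\rm sub}=|\{S\subset[n]:\lmax(M_S)>t\}|,\qquad
N_{\rm or}=|\{s\in\{\pm1\}^n:\lambda_+(D_sMD_s)>t\}|
\]
satisfy $N_{\rm sub}\le N_{\rm or}\le2N_{\rm sub}$. Consequently, if $M$ is
random, if $D_sMD_s$ has the law of $M$ for each $s$, and if $S$ is a uniform
subset of $[n]$ independent of $M$, then
\begin{equation}\label{half}
\PP[\lmax(M_S)>t]\ \le\ \PP[\lambda_+(M)>t]\ \le\ 2\,\PP[\lmax(M_S)>t].
\end{equation}
\end{theorem}

We are thus led to keep each index with a probability $\rho\in(0,1]$. The value
$\rho=1$ corresponds to $\|W\|$, and the value $\rho=1/2$ to $\lambda_+(W)$. Let
$\varepsilon$ be a Bernoulli variable with parameter $\rho$, independent of $X$,
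and let
\[
J(a)=\sup_{t\ge0}\bigl(ta-\log\EE e^{t\varepsilon X^2}\bigr).
\]
This function is convex, non-decreasing and lower semicontinuous. It vanishes
exactly for $a\le\rho$, and it is finite for $a<b^2$. Given $\lambda>0$, put
\[
\gamma=\begin{cases}
\bigl(\lambda-\sqrt{\lambda^2-4\rho}\bigr)/(2\rho)&\text{if }\lambda\ge2\sqrt\rho,\\
\infty&\text{otherwise,}\end{cases}
\qquad F(x)=\frac{b^2}{(\lambda-x)_+}\quad\text{for }x\in[0,\infty],
\]
with $1/0=\infty$. Note that $\gamma$ is the smallest solution in $(0,\infty]$
of $\gamma=1/(\lambda-\rho\gamma)_+$. Denoting by $F^j$ the $j$-th iterate of
$F$, we define
\begin{align}
\Phi_m(\lambda,a)&=F^{m-1}(a\gamma),\nonumber\\
\Psi_m(\lambda,\tau)&=\sup\bigl\{\EE\Phi_m(\lambda,A)\,:\,
 A\text{ random in }[\rho,b^2],\ \EE J(A)\le\tau\bigr\},\nonumber\\
\Lambda_m(\rho,\tau)&=\inf\{\lambda>0\,:\,\Psi_m(\lambda,\tau)<\lambda\}.
\label{def-L}
\end{align}
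Both $\Phi_m$ and $\Psi_m$ are non-increasing in $\lambda$. The heights of the
stairs are the numbers $\lambda_m(\rho)=\Lambda_{m+1}(\rho,0)$, $m\ge0$. Since
$\tau=0$ forces $A=\rho$, they are given by
\begin{equation}\label{stairs}
\lambda_m(\rho)=\inf\{\lambda>0:\sigma_m(\lambda)<\lambda\},\qquad
\sigma_m(\lambda)=F^m(\rho\gamma),
\end{equation}
and they depend on the law of $X$ only through $b$.

\begin{lemma}\label{lm-stairs}
The function $\Lambda_m(\rho,\cdot)$ is non-decreasing, equals
$\lambda_{m-1}(\rho)$ at zero, and tends to $\lambda_m(\rho)$ at infinity. The
sequence $(\lambda_m(\rho))_m$ is non-decreasing with limit $2b$, and
\[
\lambda_m(\rho)=2\sqrt\rho\quad\Longleftrightarrow\quad
b\cos\frac{\pi}{2m+2}\le\sqrt\rho .
\]
Once it exceeds $2\sqrt\rho$, this sequence is strictly increasing.
\end{lemma}

\begin{proof}
If $\rho=b^2$, all these numbers equal $2$, so let $\rho<b^2$. From
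$F(\rho\gamma)=b^2\gamma$, we get
$\Phi_m(\lambda,\rho)=\sigma_{m-1}\le\sigma_m=\Phi_m(\lambda,b^2)$. The first
assertion follows by testing $\Psi_m$ with constants $A$ close to $b^2$.

If $\lambda<2b$, then $F$ has no finite fixed point, and $\sigma_m\to\infty$. If
$\lambda=2b$, then $\sigma_m\le b$ for all $m$. Hence $\lambda_m(\rho)\to2b$.

On $[2\sqrt\rho,\infty)$, the function $\sigma_m$ is continuous with values in
$(0,\infty]$. Thus $\lambda_m(\rho)=2\sqrt\rho$ if and only if
$\sigma_m\le\lambda$ at $\lambda=2\sqrt\rho$. At this point, writing
$\sqrt\rho=b\cos\vartheta$, an induction gives
$\lambda-\sigma_j=b\cos((j+1)\vartheta)/\cos(j\vartheta)$ as long as
$j\vartheta<\pi/2$. The condition is therefore $(m+1)\vartheta\le\pi/2$.
Finally, if $\lambda=\lambda_m(\rho)>2\sqrt\rho$, then $\sigma_m=\lambda$ and
$\sigma_{m+1}=\infty$, so that $\lambda_{m+1}(\rho)>\lambda$ by continuity.
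\end{proof}

In the regime given by Assumption~\ref{ass-K}, we write
\[
\Lambda(\rho)=\Lambda_m(\rho,\tau)\ \text{ if }m<\infty,\qquad
\Lambda(\rho)=2b\ \text{ if }m=\infty .
\]
Here is our main result.

\begin{theorem}\label{th-main}
Let Assumptions~\ref{ass-X}--\ref{ass-K} hold. Then
\[
\|W\|\toproba\Lambda(1)\qquad\text{and}\qquad\lambda_+(W)\toproba\Lambda(1/2).
\]
These convergences are almost sure if $\tau=0$ or $m=\infty$. In particular, if
$K^j\ll\log n\ll K^{j+1}$ for an integer $j\ge0$, the almost sure limits are
$\lambda_j(1)$ and $\lambda_j(1/2)$.
\end{theorem}

Let us comment on this theorem. Formula~\eqref{def-L} describes a ball in which
the first $m-1$ generations of edges are maximal, which has a negligible cost.
The budget $\log n\simeq\tau K^m$ is spent on the next generation, and the law
of $A$ tells how it is shared among the branches issued from the center.

If $b>1$, put $m_\star=\lfloor\pi/(2\arccos(1/b))\rfloor$. By
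Lemma~\ref{lm-stairs}, $\|W\|\to2$ when $K\gg(\log n)^{1/m_\star}$, whereas
$\|W\|$ stays above a constant larger than $2$ when $K\ll(\log n)^{1/m_\star}$.
Every integer $m_\star\ge1$ occurs for some $b$, and the usual rate $\log n$
corresponds to $b>\sqrt2$.

\begin{remark}
The second girth condition has the right order. By \cite{ES63}, there is a
$K$-regular graph with girth at least $\gir$ and at most $4K^{\gir}$ vertices.
If $3\gir\log K\le\log\log n$, it has $o(\log n)$ edges. A disjoint union of
copies of this graph then contains, with probability tending to one, a copy on
which all the $X_{ij}$ exceed $b/2$. This gives $\lambda_+(W)\ge b\sqrt K/2$.
\end{remark}

\begin{remark}
The convergences in probability also hold for a uniform random $K$-regular
graph, independent of the $X_{ij}$, with $K\le(\log n)^C$. Indeed, this graph
contains $j\le\log n$ given edges with probability at most $(2K/n)^j$
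\cite{McK81}. Two distinct intersecting cycles of length at most $\sqrt{\log n}$
contain a subgraph with $v\le2\sqrt{\log n}$ vertices and $v+1$ edges, which has
one of $O(v^2)$ shapes. The expected number of such subgraphs tends to zero.
With probability tending to one, Assumption~\ref{ass-G} therefore holds after
the deletion of a matching, which changes $W$ by at most $b/\sqrt K$ in norm.
\end{remark}

Above the sparse range, Theorem~\ref{th-half} shows that the ratio
$\|\cdot\|/\lambda_+$ does not depend on the network at all. The following
proposition is proven in Appendix~\ref{anx}.

\begin{proposition}\label{prop-profile}
Let Assumption~\ref{ass-X} hold, and let $K\gg(\log n)^4$. Let $V=[v_{ij}]$ be a
deterministic symmetric matrix with zero diagonal, such that $0\le v_{ij}\le C/K$
and $\sum_jv_{ij}\le C$ for a constant $C$. Then $\Sigma=[\sqrt{v_{ij}}X_{ij}]$
satisfies
\[
\lambda_+(\Sigma)-\|\Sigma\|/\sqrt2\toproba0 .
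\]
\end{proposition}

\section{Application to the explosion of LV systems}\label{sec-lv}

We return to the ODE~\eqref{lv}. It is called \emph{bounded} if each of its
solutions exists and is bounded on $\RR_+$. It is called \emph{explosive} if a
non-empty open set of initial values leads to a blow-up in finite time. We write
w.h.p.\ for ``with probability tending to one''.

\begin{hypothesis}\label{hyp}
$\Sigma=\sqrt\alpha\,W$, where $\alpha>0$ is fixed and $W$ satisfies
Assumptions~\ref{ass-X}--\ref{ass-K}.
\end{hypothesis}

Put $\alpha_{\rm sp}=\Lambda(1)^{-2}$ and $\alpha_{\rm ex}=\Lambda(1/2)^{-2}$.

\begin{theorem}\label{th-lv}
Let Hypothesis~\ref{hyp} hold.
\begin{enumerate}
\item If $\alpha<\alpha_{\rm ex}$, then w.h.p.\ the ODE is bounded for every
$r\in\RR^n$. If $\alpha>\alpha_{\rm ex}$, then w.h.p.\ it is explosive for every
$r\in\RR^n$.
\item If $\alpha<\alpha_{\rm sp}$, then w.h.p.\ $\|\Sigma\|<1$, and the ODE has a
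globally stable equilibrium. If moreover $\tau=0$ or $m=\infty$, then
$\limsup_n\|\Sigma\|<1$ almost surely. If $\alpha>\alpha_{\rm sp}$, then w.h.p.\
$\|\Sigma\|>1$.
\item Let $r$ be random and independent of $\Sigma$, with a density which is
invariant under the maps $D_s$. If $\alpha<\alpha_{\rm ex}$, then w.h.p.\ all
the solutions converge to the same equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\tau=0$ or $m=\infty$, and that $r$ is deterministic with elements
in a compact subset of $(0,\infty)$. Since $\alpha_{\rm sp}\le1/4$, all the
hypotheses of \cite[Sec.~3]{Hac24} hold for $\alpha<\alpha_{\rm sp}$. The
truncated Gaussian description of the equilibrium obtained there is thus valid
for arbitrarily slowly diverging degrees. When $m=\infty$, we have
$\alpha_{\rm sp}=\alpha_{\rm ex}=1/(4b^2)$, and the system passes directly from
global stability to explosion. For positive growth rates and
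$\alpha_{\rm sp}<\alpha<\alpha_{\rm ex}$, we do not determine the number of
stable equilibria.
\end{remark}

\begin{corollary}\label{cor}
Let $X=\pm1$. Then $\alpha_{\rm sp}=1/4$. Furthermore, $\alpha_{\rm ex}=1/2$ if
and only if $K\gg\sqrt{\log n}$, and $\alpha_{\rm ex}=1/4$ if and only if
$K=(\log n)^{o(1)}$. For $K=(\log n)^{\kappa+o(1)}$, the threshold is constant on
each interval $1/(j+1)<\kappa<1/j$, and it is strictly decreasing in $j\ge1$:
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\kappa$&$(\frac12,\infty)$&$(\frac13,\frac12)$&$(\frac14,\frac13)$&
$(\frac15,\frac14)$&$\cdots$&$0$\\
\midrule
$\alpha_{\rm ex}$&$1/2$&$\sqrt2-1$&$0.352\ldots$&$0.319\ldots$&$\cdots$&$1/4$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

To see this, take $b=1$ and $\rho=1/2$. Lemma~\ref{lm-stairs} gives
$\lambda_0=\lambda_1=\sqrt2<\lambda_2<\lambda_3<\cdots<2$. We have
$\sigma_2(\lambda)=(\lambda^2-2)^{-1/2}$. With $y=\lambda^2$, the equation
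$\sigma_j=\lambda$ then gives
\[
y(y-2)=1,\qquad(y-1)^2(y-2)=y,\qquad y(y-2)^3=(y-1)^2
\]
for $j=2,3,4$ respectively. Finally, $J(1)=\log2$ is finite, so that for each
$\tau>0$ an admissible $A$ can have an atom at $1$. As
$\Phi_2(\lambda,1)=\sigma_2(\lambda)\to\infty$ when $\lambda\downarrow\sqrt2$,
this shows that $\Lambda_2(1/2,\tau)>\sqrt2$.

\section{Proofs of Theorems~\ref{th-half} and~\ref{th-main}}\label{prf-mat}

\subsection{Proof of Theorem~\ref{th-half}}

Observe that $\lambda_+(D_sMD_s)$ is the maximum of $x^\T Mx$ over the unit
vectors of the orthant $D_s\RR_+^n$.

A family $\mathcal F\subset\{\pm1\}^n$ \emph{shatters} $S$ if its projection on
$\{\pm1\}^S$ is onto. Pajor's form of the Sauer--Shelah lemma \cite{Paj85} says
that $\mathcal F$ shatters at least $|\mathcal F|$ sets. Take
$\mathcal F=\{s:\lambda_+(D_sMD_s)\le t\}$. If $S$ is shattered, each vector
supported by $S$ lies in an orthant indexed by $\mathcal F$, hence
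$\lmax(M_S)\le t$. This gives $2^n-N_{\rm or}\le2^n-N_{\rm sub}$.

The other inequality is a sign count in the spirit of Wendel \cite{Wen62}. Call
$M$ generic if $M_S$ and $M_{S\cup\{j\}}$ have no common eigenvalue whenever
$S\ne\emptyset$ and $j\notin S$. Each of these conditions is the non-vanishing
of a resultant, and it is met by the adjacency matrix of a path on $S\cup\{j\}$
ending at $j$. Generic matrices are therefore dense. For such a matrix,
$\lmax(M_S)$ is simple by interlacing. Its unit eigenvector $z^S$, extended by
zero, satisfies $(Mz^S)_j\ne0$ for $j\notin S$, since otherwise it would be an
eigenvector of $M_{S\cup\{j\}}$.

Let $M$ be generic, let $s$ be counted by $N_{\rm or}$, and let $x$ be a
maximizer in the corresponding orthant, with support $S$. Then $x$ is a local
maximizer of the Rayleigh quotient of $M_S$. Hence $x=\pm z^S$ and
$\lmax(M_S)>t$. For $j\in S$, $s_j$ is the sign of $x_j$. For $j\notin S$,
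optimality gives $s_j(Mx)_j\le0$, which determines $s_j$. Each $S$ thus arises
from at most two vectors $s$, and $N_{\rm or}\le2N_{\rm sub}$.

For a general $M$, choose a generic $M'$ with $\|M-M'\|\le\delta$. With obvious
notations,
\[
N_{\rm or}(M,t+2\delta)\le N_{\rm or}(M',t+\delta)\le2N_{\rm sub}(M',t+\delta)
\le2N_{\rm sub}(M,t),
\]
and we let $\delta\downarrow0$. Dividing by $2^n$ and taking expectations
gives~\eqref{half}.

\subsection{Theorem~\ref{th-main}: proof outline}

Fix $\rho\in(0,1]$. Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent
Bernoulli variables with parameter $\rho$, independent of $W$, and let
$H=[\varepsilon_i\varepsilon_jW_{ij}]$. Our aim is to prove that
\begin{equation}\label{aim}
\lmax(H)\toproba\Lambda(\rho),
\end{equation}
with summable deviation probabilities if $\tau=0$ or $m=\infty$. The theorem
then follows from the case $\rho=1$, because $-W$ has the law of $W$, and from
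the case $\rho=1/2$ combined with~\eqref{half}. There are three steps.
\begin{enumerate}
\item Thanks to the random signs, $\lmax(H)$ cannot be much larger than the
largest norm of a ball of large fixed radius (Proposition~\ref{prop-sign}).
\item No ball has a norm much larger than $\Lambda(\rho)$
(Proposition~\ref{prop-up}).
\item Some ball nearly reaches this value (Proposition~\ref{prop-low}).
\end{enumerate}

For a fixed $R$ and $n$ large, each ball of radius $R$ induces a tree in $G$,
which we root at its center. The spectrum of a weighted tree is symmetric and
depends only on the moduli $w_{vc}$ of the weights, and its norm is
non-decreasing in these moduli. Starting from the leaves, put
\begin{equation}\label{pivot}
s_v=\sum_{c\text{ child of }v}w_{vc}^2\,g_c,\qquad
g_v=\frac1{(\lambda-s_v)_+}.
\end{equation}
By Gaussian elimination, the norm of a finite tree is smaller than $\lambda$ if
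and only if $s_v<\lambda$ for all $v$. In the remainder, $n$ is always assumed
large enough.

\subsection{From the graph to its balls}

\begin{proposition}\label{prop-sign}
Fix an integer $R\ge1$, a number $\mu_0>0$, and $\lambda>\mu=(1+1/R)\mu_0$. Let
$w_{ij}\in[0,b/\sqrt K]$ be deterministic weights on $E(G)$ for which each ball
of radius $R$ has a norm at most $\mu_0$. Let $\xi_{ij}=\xi_{ji}$ be independent
uniform signs on $E(G)$. Then
\[
\PP\bigl[\lmax([\xi_{ij}w_{ij}])\ge\lambda\bigr]\le n^{-2}
\]
for $n\ge n_0$, where $n_0$ does not depend on the weights.
\end{proposition}

We follow the non-backtracking moment method, as in \cite{BBK20,MOP20}. A walk
is non-backtracking (NB) if it never immediately reverses an edge. Call
\emph{even pair} a couple of NB walks of length $\ell$ with the same starting
point and the same end point, which together use each edge an even number of
times. The combinatorial part of the proof is the next lemma.

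\begin{lemma}\label{lm-count}
Let $C_0\ge1$ be fixed, and let $\ell\asymp\log n$. Let $(\hat q_e)_{e\in E(G)}$
satisfy $0\le\hat q_e\le\sqrt{C_0/K}$. Assume that for all $x$ and $t$, the sum
of $\prod_e\hat q_e^2$ over the NB walks of length $t$ issued from $x$ is at most
$C_0$. Then
\[
\sum_{\text{even pairs}}\ \prod_{\text{steps }e}\hat q_e\le Cn\ell^{156},
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Put $L=\lfloor\gir/6\rfloor$. A NB walk of length at most $L$ is determined by
its end points. Consider an even pair going from $x$ to $y$, and let $\Gamma$ be
the graph it traces. It has $E\le\ell$ edges, and its vertices other than $x,y$
have a degree at least two. Call \emph{nodes} the vertices $x$, $y$ and those of
degree at least three. The nodes cut $\Gamma$ into \emph{threads}, which are
paths or loops with no interior node. Both walks are concatenations of whole
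threads, and each thread is traversed at least twice in total. The
\emph{truncated length} of a thread is the minimum of its length and $L$.

In the multigraph formed by the nodes and the threads, build a spanning tree
$\mathcal T$ greedily, by increasing thread length. Let $N$ be the total
truncated length of the threads, and let $D$ be that of the threads outside
$\mathcal T$.

\emph{Step 1: $N\le6D+6L$.} For $0\le k<L$, let $t_k$ be the number of threads
longer than $k$, and let $j_k$ be the number of these outside $\mathcal T$. Let
$\beta_k$ be the number of components of the graph formed by all the nodes and
by the threads of length at most $k$. The greedy construction gives
$t_k=\beta_k-1+j_k$. At most $N/\gir$ of these components contain a cycle. An
acyclic component with $\nu$ nodes which avoids $x$ and $y$ carries at least
$3\nu-2(\nu-1)\ge3$ ends of threads longer than $k$. Hence
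$\beta_k\le2t_k/3+2+N/\gir$, that is,
\[
t_k\le3j_k+3+3N/\gir .
\]
Summing over $k$, we get $N\le3D+3L+N/2$.

\emph{Step 2: cutting the walks.} Cut the two walks at nodes into as few
\emph{pieces} as possible, a piece being either one thread longer than $L$, or a
run of threads of total length at most $L$. Let $p$ be the number of pieces. By
minimality, two consecutive pieces of a walk have a total truncated length at
least $L$. The two walks together have a truncated length at most
$2N+2(\ell-E)$. Therefore
\begin{equation}\label{pieces}
p\le2+\frac{4(N+\ell-E)}L\le26+\frac{24(D+\ell-E)}L .
\end{equation}

\emph{Step 3: encoding.} View $\mathcal T$ as a subgraph of $\Gamma$, and take
its smallest subtree containing the end points of all the pieces. Orient each
thread longer than $L$ which is outside $\mathcal T$, and attach it to this
subtree without its last $L$ edges. We obtain a tree $T\subset\Gamma$ with
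$|T|\le E-D$ edges. It is grown from $x$ by attaching successively $2p$
edge-disjoint paths, some of them possibly empty. Each path is described by its
starting point in the current tree, its length, and its steps. For given $x$ and
$p$, we thus have
\[
\sum_T\prod_{e\in T}\hat q_e^2\le\bigl(C_0(\ell+1)^2\bigr)^{2p}.
\]

Call \emph{segment} either a path of $T$, or a NB walk of length at most $L$
between two vertices of $T$. A piece of length at most $L$ is a segment, and so
is a longer thread belonging to $\mathcal T$. A longer thread outside
$\mathcal T$ is made of two segments. The first walk followed by the reversal of
the second is thus a succession of $2p$ segments, some of them possibly empty.
Each of them is determined by its kind and its end point. At most
$(2\ell+2)^{2p}$ even pairs therefore lead to a given triple $(x,p,T)$.

The weight of such a pair is at most
$(C_0/K)^{\ell-|T|}\prod_{e\in T}\hat q_e^2$, and $\ell-|T|\ge L(p-26)_+/24$
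by~\eqref{pieces}. The sum in the statement is thus bounded by
\[
n\sum_{p\ge1}\bigl(2C_0(\ell+1)^3\bigr)^{2p}(C_0/K)^{L(p-26)_+/24}.
\]
By Assumption~\ref{ass-G}, $L\log K\gg\log\ell$. From $p=26$ on, the ratio of
two consecutive terms is therefore below $1/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sign}]
Let $\mathcal W$ be the weighted adjacency operator of the universal covering
tree of a component of $G$. Root this tree, and obtain $\mathcal W_k$ by
deleting the edges whose depth is congruent to $k$ modulo $R+1$. Each remaining
component lies in a ball of radius $R$, so that $\|\mathcal W_k\|\le\mu_0$.
Since $\sum_{k=0}^R\mathcal W_k=R\mathcal W$, we get $\|\mathcal W\|\le\mu$.

We now use the Ihara--Bass formula with Green function weights, an idea found in
\cite{Ana17}. Let $\mathcal G=(\lambda-\mathcal W)^{-1}$, and let $\mathcal G_i$
be its diagonal element at a lift of $i$. Let $\mathcal G_{i\to j}$ be the same
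quantity after the deletion of the edge joining this lift to its neighbor above
$j$. These numbers do not depend on the lift, and they belong to
$[1/\lambda,1/(\lambda-\mu)]$. The resolvent identities on a tree read
\[
\frac1{\mathcal G_i}=\lambda-\sum_kw_{ik}^2\mathcal G_{k\to i}
=\frac1{\mathcal G_{i\to j}}-w_{ij}^2\mathcal G_{j\to i},\qquad
\mathcal G(x_0,x_t)=\mathcal G_{x_0}\prod_{k=1}^t
w_{x_{k-1}x_k}\mathcal G_{x_k\to x_{k-1}},
\]
where $(x_0,\ldots,x_t)$ is a path of the covering tree. Put
$q_{ij}=w_{ij}(\mathcal G_{i\to j}\mathcal G_{j\to i})^{1/2}=O(K^{-1/2})$. Then
$\mathcal G_{i\to j}=(1-q_{ij}^2)\mathcal G_i$, which leads to
\begin{equation}\label{green}
\frac{q_{ij}}{1-q_{ij}^2}=w_{ij}\sqrt{\mathcal G_i\mathcal G_j},\qquad
1+\sum_j\frac{q_{ij}^2}{1-q_{ij}^2}=\lambda\mathcal G_i,\qquad
\mathcal G(x_0,x_t)=\sqrt{\mathcal G_{x_0}\mathcal G_{x_t}}
\prod_{k=1}^tq_{x_{k-1}x_k}.
\end{equation}
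Let $\theta=\mu/\lambda<1$. Between two vertices at distance $t$, the operator
$\mathcal G$ has the same element as $\sum_{k\ge t}\lambda^{-k-1}\mathcal W^k$,
whose norm is at most $\theta^t/(\lambda-\mu)$. The NB walks of $G$ lift to the
paths of the covering tree. By~\eqref{green}, the weights $\hat q=q/\theta$ thus
satisfy the assumptions of Lemma~\ref{lm-count}, with a constant $C_0$ depending
only on $b,\lambda,\mu$.

Let $B$ be the matrix indexed by the oriented edges whose only non-zero elements
are $B_{(i,j),(j,k)}=\xi_{jk}q_{jk}$ for $k\ne i$. When the squared Frobenius
norm of $B^\ell$ is expanded, only the even pairs survive the expectation, and
each of them is counted at most $K$ times. Hence
\[
\PP[B\text{ has spectral radius}\ge1]\le\EE\|B^\ell\|_{\rm F}^2
\le CKn\ell^{156}\theta^{2\ell}\le n^{-2}
\]
for $\ell=\lceil3\log n/\log(1/\theta)\rceil$.

Assume that the spectral radius of $B$ is smaller than one. For $z\in[0,1]$, put
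$h_{ij}=z\xi_{ij}q_{ij}$, and define the symmetric matrix $Q(z)$ by
\[
Q_{ii}=1+\sum_j\frac{h_{ij}^2}{1-h_{ij}^2},\qquad
Q_{ij}=-\frac{h_{ij}}{1-h_{ij}^2}\quad(i\ne j).
\]
Suppose that $Q(z)y=0$, and put $f_{ij}=(y_j-h_{ij}y_i)/(1-h_{ij}^2)$ on the
oriented edges. Then $y_j=\sum_kh_{jk}f_{jk}$ and $f_{ij}=y_j-h_{ij}f_{ji}$.
Thus $f=zBf$, so that $f=0$ and $y=0$. The matrix $Q(z)$ is therefore invertible
on $[0,1]$. As $Q(0)=I_n$, the matrix $Q(1)$ is positive definite.
By~\eqref{green},
\[
Q(1)=\diag(\mathcal G_i)^{1/2}\bigl(\lambda I_n-[\xi_{ij}w_{ij}]\bigr)
\diag(\mathcal G_i)^{1/2},
\]
which concludes the proof.
\end{proof}

\subsection{An upper bound for all the balls}

\begin{proposition}\label{prop-up}
Let $m<\infty$, and fix $R\ge1$ and $\mu_0>\Lambda_m(\rho,\tau)$. The probability
that the restriction of $H$ to some ball of radius $R$ has a norm larger than
$\mu_0$ tends to zero. It is at most $n^{-2}$ if $\tau=0$.
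\end{proposition}

\begin{proof}
Fix $\lambda\in(\Lambda_m(\rho,\tau),\mu_0)$. We have
$\sigma_{m-1}\le\Psi_m(\lambda,\tau)<\lambda$. For $j<m$ and $a\in[\rho,b^2]$, it
follows that $\Phi_j(\lambda,a)\le\sigma_{m-1}<\lambda$, and so
$\Phi_m(\lambda,\cdot)$ is finite and continuous on $[\rho,b^2]$. The laws on
this interval form a compact set, on which $\EE J(A)$ is lower semicontinuous.
Hence there is $\tau'>\tau$ such that $\psi=\Psi_m(\lambda,\tau')<\lambda$. Put
$\bar g=1/(\lambda-\psi)$, and note that $\bar g\ge\gamma$ because
$\psi\ge\rho\gamma$. Choose $\delta>0$ so that $\eta=\delta(1+b^2)\bar g$
satisfies $\lambda+\eta\le\mu_0$.

\emph{The cost of a ball.} In a given ball, replace the weights with the larger
ones given by $w_{vc}^2=\varepsilon_cX_{vc}^2/K$, where $c$ is a child of $v$.
The variables $Y_v=\sum_cw_{vc}^2$ are independent, and Chernoff's bound gives
$\PP[Y_v\ge a]\le e^{-KJ(a)}$. Call $v$ \emph{heavy} if $Y_v>\rho+\delta$. Define
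its cost as $\chi_v=J(Y_v)$ if it is heavy, and as $\chi_v=0$ otherwise. With
$\iota=J(\rho+\delta)\wedge1>0$, we have $\PP[\chi_v>t]\le e^{-K(t\vee\iota)}$
for $t\ge0$. For $\beta\in(\tau/\tau',1)$, this yields
\[
\EE e^{\beta K\chi_v}\le1+(1-\beta)^{-1}e^{-(1-\beta)K\iota}.
\]
The ball has at most $K^{R+1}$ vertices, so that
$\EE\exp(\beta K\sum_v\chi_v)\le2$. Outside an event of probability at most
$2n\exp(-\beta\tau'K^m)$, all the balls therefore satisfy
\begin{equation}\label{budget}
\sum_v\chi_v\le\tau'K^{m-1}.
\end{equation}
This probability has the announced behavior. It remains to prove that a ball
satisfying~\eqref{budget} has a norm at most $\lambda+\eta$.

\emph{A deterministic induction.} Let $h_v$ be the number of heavy vertices in
the subtree rooted at $v$, and let $C_v$ be the total cost of this subtree. A
heavy vertex costs at least $\iota$, hence
$h_v\le\tau'K^{m-1}/\iota<(\delta K)^m$ for all $v$. Run the
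recursion~\eqref{pivot} with $\lambda+\eta$ in place of $\lambda$. We prove the
following assertions by induction from the leaves.
\begin{itemize}
\item[$(0)$] If $h_v=0$, then $g_v\le\gamma$.
\item[$(j)$] If $1\le j\le m$ and $h_v<(\delta K)^j$, there is a probability law
on $[\rho,b^2]$ such that a variable $A$ with this law satisfies
\[
\EE J(A)\le C_v/K^{j-1}\qquad\text{and}\qquad s_v\le\EE\Phi_j(\lambda,A)+\eta .
\]
\end{itemize}
Assertion $(m)$ applies to each vertex. Together with~\eqref{budget}, it gives
$s_v\le\psi+\eta<\lambda+\eta$ and $g_v\le\bar g$. It thus proves the
proposition.

Assume that the assertions hold for the children of $v$. If $h_v=0$, then
$s_v\le(\rho+\delta)\gamma\le\rho\gamma+\eta$, which gives $(0)$. Next, let
$h_v<(\delta K)^j$, and call a child $c$ \emph{ordinary} if
$h_c<(\delta K)^{j-1}$. Fewer than $\delta K$ children are not ordinary, and they
contribute at most $\delta b^2\bar g$ to $s_v$.

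If $j=1$, the ordinary children contribute at most $Y_v\gamma$ by $(0)$. We take
$A$ constant, equal to $Y_v$ if $v$ is heavy and to $\rho$ otherwise. Then
$J(A)=\chi_v$ and $Y_v\gamma\le A\gamma+\delta\bar g$, which gives $(1)$.

If $j\ge2$, let $A_c$ be given by Assertion $(j-1)$ for an ordinary child $c$.
Since $F$ is convex on $[0,\lambda)$,
\[
w_{vc}^2g_c\le K^{-1}F\bigl(\EE\Phi_{j-1}(\lambda,A_c)\bigr)
\le K^{-1}\EE\Phi_j(\lambda,A_c).
\]
Form the mixture which gives the mass $1/K$ to the law of each $A_c$, and the
remaining mass to the point $\rho$. A variable $A$ with this law satisfies
$\EE J(A)\le\sum_cC_c/K^{j-1}\le C_v/K^{j-1}$, and the ordinary children
contribute at most $\EE\Phi_j(\lambda,A)$ to $s_v$. This gives $(j)$.
\end{proof}

\subsection{Existence of an extremal ball}

\begin{proposition}\label{prop-low}
Let $m\ge1$ be an integer such that $K^{m-1}=o(\log n)$. Let either $\tau=0$, or
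$\tau=\lim K^{-m}\log n\in(0,\infty)$. For each $\mu<\Lambda_m(\rho,\tau)$, there
is $c>0$ such that $\PP[\lmax(H)\le\mu]\le\exp(-n^c)$.
\end{proposition}

\begin{proof}
Choose $0<\lambda<\Lambda_m(\rho,\tau)$ and $\delta\in(0,1)$ with
$(1-\delta)\lambda>\mu$. For $\lambda<\lambda'<\Lambda_m(\rho,\tau)$, we have
$\Psi_m(\lambda,\tau)\ge\Psi_m(\lambda',\tau)\ge\lambda'>\lambda$. The sequence
defined by $\gamma_0=1/\lambda$ and $\gamma_{k+1}=1/(\lambda-\rho\gamma_k)_+$
increases to $\gamma$. Approximating an admissible variable from below and using
monotone convergence, we find an integer $k$ and a finitely valued
$A\in[\rho,b^2]$ such that
\begin{equation}\label{choice}
\EE J(A)\le\tau\qquad\text{and}\qquad\EE F^{m-1}(A\gamma_k)>\lambda .
\end{equation}
If $\tau=0$, then $A=\rho$. If $m=1$, the convexity of $J$ allows us to replace
$A$ with its mean.

Put $R=m+k$ and $K'=\lceil(1-\delta)K\rceil$. In a ball of radius $R$, select
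deterministically a subtree in which each vertex of depth less than $R$ has
exactly $K'$ children. In this subtree, let
$Y'_v=(1/K')\sum_c\varepsilon_cX_{vc}^2$. We give a target $a(v)$ to each vertex
of depth $m-1$. If $m=1$, the target is the constant $A$. If $m\ge2$, we
distribute the values of $A$ among the children of the root, in proportions
converging to their probabilities, and $v$ inherits the value of its ancestor of
depth one. Consider the following three independent events.
\begin{enumerate}
\item $\varepsilon_v=1$ for all the vertices of depth at most $m-1$, and
$X_{vc}^2\ge(1-\delta)b^2$ on the edges between them.
\item $Y'_v\ge(1-\delta)a(v)$ for all $v$ of depth $m-1$.
\item $Y'_v\ge(1-\delta)\rho$ for all $v$ of depth $m,\ldots,R-1$.
\end{enumerate}
The first event has a probability at least $\exp(-CK^{m-1})=n^{-o(1)}$. By
Hoeffding's inequality, the probability of the third tends to one, and so does
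that of the second if $\tau=0$. If $\tau>0$, Cram\'er's theorem bounds the
probability of the second from below by
\[
\exp\bigl(-K'^m(\EE J(A)+o(1))\bigr)\ge n^{-(1-\delta)-o(1)}.
\]
We have $K=n^{o(1)}$, since the balls of any fixed radius $j$ have at least
$(K/2)^j$ vertices. Thus $G$ contains at least $n/K^{2R+1}=n^{1-o(1)}$ disjoint
balls of radius $R$. With probability at least $1-\exp(-n^{\delta/2})$, the three
events occur in one of them.

On the corresponding subtree, use the weights
$w_{vc}^2=\varepsilon_v\varepsilon_cX_{vc}^2/((1-\delta)K')$, and suppose that
the norm is smaller than $\lambda$. Then $s_v<\lambda$ for all $v$
in~\eqref{pivot}. By the third event and an induction on $i\le k$, each vertex of
depth $R-i$ with $\varepsilon_v=1$ satisfies $g_v\ge\gamma_i$. By the second
event, $s_v\ge a(v)\gamma_k$ at depth $m-1$. By the first event,
$s_v\ge(1/K')\sum_cF(s_c)$ at the smaller depths. The targets are constant in
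each branch issued from the root, so~\eqref{choice} gives $s_v>\lambda$ at the
root, a contradiction.

The norm is thus at least $\lambda$. As the subtree is induced in $G$, we obtain
$\lmax(H)\ge\lambda\sqrt{(1-\delta)K'/K}\ge(1-\delta)\lambda>\mu$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th-main}}

Let $\lambda>\Lambda(\rho)$, and choose $\mu_0>\Lambda(\rho)$ and $R$ with
$(1+1/R)\mu_0<\lambda$. If $m<\infty$, Proposition~\ref{prop-up} bounds the
probability that some ball has a norm above $\mu_0$. If $m=\infty$, this
probability is zero, because a tree with degrees at most $K$ and weights at most
$b/\sqrt K$ has a norm at most $2b$. Given the moduli $|H_{ij}|$, the signs of
the non-zero elements of $H$ above the diagonal are independent and uniform.
Proposition~\ref{prop-sign} then gives the upper bound in~\eqref{aim}.

The lower bound is Proposition~\ref{prop-low} if $m<\infty$. If $m=\infty$, this
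proposition applies with $\tau=0$ and any integer in place of $m$, and we use the
convergence $\lambda_j(\rho)\to2b$. When $\tau=0$ or $m=\infty$, all the
exceptional probabilities are $O(n^{-2})$, and the Borel--Cantelli lemma applies.

\section{Proof of Theorem~\ref{th-lv}}\label{prf-lv}

\subsection{Boundedness and explosion}

Write $f(u)=r+(\Sigma-I_n)u$ and $\bar r=1+\max_i|r_i|$, and let
\[
N(u)=\sum_iu_i,\qquad\mathcal E(u)=r^\T u+\tfrac12u^\T(\Sigma-I_n)u .
\]
Along a solution, the Cauchy-Schwarz inequality gives
\begin{equation}\label{energy}
\dot N=\sum_iu_if_i=2\mathcal E-r^\T u,\qquad
\dot{\mathcal E}=\sum_iu_if_i^2\ge\dot N^2/N .
\end{equation}
If $\lambda_+(\Sigma)<1$, then $\dot N\le\bar rN-(1-\lambda_+(\Sigma))N^2/n$, and
the ODE is bounded.

If $\lambda_+(\Sigma)>1$, we use the concavity argument of Levine \cite{Lev73}.
There is $x\in(0,\infty)^n$ with $x^\T(\Sigma-I_n)x>0$. The open set
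$\mathcal O=\{u\in(0,\infty)^n:\mathcal E>2\bar rN\}$ contains the large
multiples of $x$. In this set,~\eqref{energy} gives $\dot N\ge3\mathcal E/2>0$
and $\dot{\mathcal E}/\mathcal E\ge3\dot N/(2N)$. Hence $\mathcal E/N^{3/2}$ and
$\mathcal E/N$ are non-decreasing. A solution started in $\mathcal O$ therefore
stays there and satisfies $\dot N\ge cN^{3/2}$ for some $c>0$. It blows up in
finite time.

The first assertion now follows from Theorem~\ref{th-main}. So does the second,
since the ODE has a globally stable equilibrium whenever $I_n-\Sigma$ is positive
definite \cite[Th.~3.2.1]{Tak96}.

\subsection{Growth rates with random signs}

We adapt a symmetry argument from \cite{SCG18}. Call an equilibrium
$u\in\RR_+^n$ \emph{saturated} if $f_i(u)\le0$ for all $i$, and let $\mathcal N$
be the number of saturated equilibria. An equilibrium with support $S$ solves
$(I-\Sigma_S)u_S=r_S$. Since $r$ has a density, this system has almost surely no
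solution when $I-\Sigma_S$ is singular. The equilibria are thus finitely many.

When $I-\Sigma_S$ is invertible, extend the solution $u_S$ by zero, and put
$z_i=u_i$ for $i\in S$ and $z_i=f_i(u)$ for $i\notin S$. The $z_i$ are almost
surely non-zero. The vector $u$ is a saturated equilibrium with support $S$
exactly when $z$ is positive on $S$ and negative outside. The map
$(\Sigma,r)\mapsto(D_s\Sigma D_s,D_sr)$ preserves the law and changes $z$ into
$D_sz$. This event has therefore a probability at most $2^{-n}$, and
$\EE\mathcal N\le1$.

Suppose that $\lambda_+(\Sigma)<1$. By~\eqref{energy} and LaSalle's principle,
the limit set of a solution is a connected set of equilibria, hence a single
point. This point is saturated, since otherwise one abundance would grow
exponentially. In particular $\mathcal N\ge1$ on this event, and
$\EE\mathcal N\le1$ yields
\[
\PP[\lambda_+(\Sigma)<1,\ \mathcal N\ge2]\le\PP[\lambda_+(\Sigma)\ge1].
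\]
The right hand side tends to zero when $\alpha<\alpha_{\rm ex}$, which proves the
third assertion.

\appendix

\section{Proof of Proposition~\ref{prop-profile}}\label{anx}

We use \cite[Th.~2.2, Th.~2.4 and Eq.~(1.6)]{BCSvH24}, which incorporate the
universality theorem of Brailovskaya and van Handel and a formula of Lehner. Let
$Z$ be a sum of independent centered self-adjoint $n\times n$ matrices with norms
at most $R$. Put $\sigma^2=\|\EE Z^2\|$, and let $v^2$ be the norm of the
covariance matrix of the elements of $Z$. With probability at least $1-2/n$, the
difference between $\lmax(Z)$ and $\inf_{M>0}\lmax(M^{-1}+\EE ZMZ)$ is
\[
O\bigl(\sqrt{v\sigma}\log^{3/4}n+v\log^{1/2}n+(R\sigma^2)^{1/3}\log^{2/3}n
+R\log n\bigr).
\]
For $Z=\Sigma$, we have $\sigma=O(1)$ and $v,R=O(K^{-1/2})$, so this error tends
to zero. The function being minimized is convex and invariant under
$M\mapsto D_sMD_s$. We may thus take $M$ diagonal, and the infimum equals
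\[
e(V)=\inf_{y\in(0,\infty)^n}\ \max_i\bigl(1/y_i+(Vy)_i\bigr).
\]
Note that $e(V)$ is bounded and that $e(V/2)=e(V)/\sqrt2$. Since $-\Sigma$ has
the law of $\Sigma$, we get $\|\Sigma\|-e(V)\to0$ in probability.

Let the $\varepsilon_i$ be independent Bernoulli variables with parameter $1/2$,
independent of $\Sigma$, and let $V^\varepsilon=[\varepsilon_i\varepsilon_jv_{ij}]$.
Conditioning on them, we get in the same way
$\lmax([\varepsilon_i\varepsilon_j\Sigma_{ij}])-e(V^\varepsilon)\to0$ in
probability. Fix $\delta>0$. For each deterministic $y\in[0,1/\delta]^n$,
Hoeffding's inequality shows that w.h.p.,
\begin{equation}\label{hoef}
\max_i\Bigl|\sum_jv_{ij}\varepsilon_jy_j-\tfrac12(Vy)_i\Bigr|\le\delta .
\end{equation}

Take $y$ optimal up to $\delta$ for $e(V/2)$, and truncate it at $1/\delta$,
which costs at most another $\delta$. By~\eqref{hoef},
$e(V^\varepsilon)\le e(V/2)+3\delta$ w.h.p. By~\eqref{half},
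$\lambda_+(\Sigma)\le e(V/2)+4\delta$ w.h.p.

For the lower bound, put $\lambda=e(V/2)-\delta$. We may assume $\lambda>0$,
since $\lambda_+(\Sigma)\ge0$. Define $y^0=0$ and
$y^{k+1}=1/(\lambda-Vy^k/2)$ element-wise, as long as all the denominators are at
least $\delta$. If $y^{k+1}$ is defined and $k\ge1$, the average $\bar y$ of
$y^1,\ldots,y^k$ satisfies, by convexity,
\[
1/\bar y+V\bar y/2\le\lambda+Vy^k/(2k)\le\lambda+\lambda/k .
\]
This forces $k\le\lambda/\delta$. The recursion thus stops at a bounded index
$k$, with $\lambda-(Vy^k)_{i_0}/2<\delta$ for some $i_0$.

With probability $1/2-o(1)$, we have $\varepsilon_{i_0}=1$, and~\eqref{hoef}
holds for $y^0,\ldots,y^k$. On this event, suppose that some positive vector $y$
satisfies $1/y+V^\varepsilon y\le\lambda-2\delta$. By induction on $j\le k$, each
$i$ with $\varepsilon_i=1$ satisfies
\[
y_i\ge y_i^j\qquad\text{and}\qquad1/y_i\le\lambda-\delta-(Vy^j)_i/2 .
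\]
This is impossible for $j=k$ and $i=i_0$. Hence
$e(V^\varepsilon)\ge\lambda-2\delta$ on this event, and~\eqref{half} gives
$\PP[\lambda_+(\Sigma)>e(V/2)-4\delta]\ge1/2-o(1)$.

Finally, $\lambda_+(\Sigma)$ is a convex $O(K^{-1/2})$-Lipschitz function of the
bounded independent variables $X_{ij}$. By Talagrand's inequality \cite{Tal95},
it differs from its median by more than $\delta$ with probability at most
$4e^{-cK\delta^2}$. It follows that $\lambda_+(\Sigma)\ge e(V/2)-6\delta$ w.h.p.
Since $\delta$ is arbitrary, the proposition is proven.

\end{document}
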